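# Computation of the Joint Nonanticipative Rate Distortion Function for a Tuple of Gaussian Processes with Any Number of Quadratic Fidelity Criteria

Claude

*Autonomous unpublished manuscript*

**Abstract.** The joint nonanticipative rate distortion function (NRDF) of a tuple of jointly Gaussian processes, under $K$ single-letter quadratic criteria with positive distortion levels, is expressed as the limit of an explicit matrix recursion. The tuple need not be Markov or nondegenerate. After $k$ steps the recursion gives a causal realization which meets every criterion and is optimal to within $O(\log(2Kk)/k)$ nats per scalar sample, with an absolute constant. For Markov tuples of length $n$ with nonsingular marginal covariances, a step can be taken to be one backward and one forward Riccati pass, with error $O(\log(2nKk)/k)$. For stationary, purely nondeterministic tuples of full rank with time-invariant criteria, a spectral form of the recursion gives the per unit time limit.

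## I. Introduction

The nonanticipatory epsilon entropy of Gorbunov and Pinsker [1], or NRDF, is the least mutual information between a process and a reproduction which meets a fidelity criterion without looking ahead. It bounds from below the rate of zero-delay codes. For Gaussian processes it has been evaluated in three main ways.

1) For Markov sources, by semidefinite programming [3], with splitting methods for long horizons in the related control problem [4].

2) For Markov sources and a fixed Lagrange multiplier, by iterating water-filling optimality conditions [5], [6].

3) For scalar stationary sources with one criterion, by alternating optimization of filters [7].

Charalambous and Stylianou [2] introduced the joint NRDF of two processes, each with its own criterion. For Gaussian Markov pairs they reduce it to a log-determinant program [2, Theorem 4]. Their explicit analysis covers distortion levels at which the matrix inequality constraints are inactive, and they leave the computation of the joint NRDF as an open problem. Even without memory, closed forms are known only in special cases, such as scalar pairs, small distortions and structured covariances [8], [9].

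This paper gives a recursive solution, with an error bound, for all positive distortion levels. It also removes the Markov assumption and the restriction to two criteria.

The method builds on two earlier ideas. The first is the Blahut–Arimoto iteration and its analysis by telescoping divergences [10], [11]. Existing versions with prescribed distortions solve equations for the multipliers at each step [12], [13], or take dual gradient steps [14]. Dynamic versions appear in [15] for finite alphabets, and in [16], with Riccati equations, for a different Gaussian control problem. The second idea is the multiplicative update for optimal designs [17], which Cohen, Cousins, Lee and Yang [18] analyzed by logarithmic convexity and averaging. We show that the two can be run together, under causality, with no step size and no inner optimization.

### A. Problem Statement and Main Results

Stack the members of the tuple into $X_t\in\mathbb R^p$. Let $X=X^n=(X_1,\dots,X_n)\in\mathbb R^N$, $N=np$, be zero mean Gaussian with arbitrary covariance. Given $C_{i,t}\succeq0$ and $\Delta_i>0$, a test channel $\mathbf P_{Y|X}$ is *feasible* if

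$$\frac1n\sum_{t=1}^n\mathbf E\{(X_t-Y_t)^TC_{i,t}(X_t-Y_t)\}\le\Delta_i,\quad i=1,\dots,K,\tag{I.1}$$

$$\mathbf P_{Y^t|X^n}=\mathbf P_{Y^t|X^t},\quad t=1,\dots,n.\tag{I.2}$$

The joint NRDF $R(\Delta)$ is the infimum of $I(X;Y)$ over feasible test channels. The Gaussian problem of [2] has $X$ Markov, $K=2$, and $C_{i,t}$ the projection onto the $i$th process.

Put $C_i=\operatorname{diag}(C_{i,1},\dots,C_{i,n})/(n\Delta_i)$ and $\Sigma=\mathbf E\{(X-Y)(X-Y)^T\}$. Then (I.1) reads $\operatorname{tr}(C_i\Sigma)\le1$. Throughout we assume

$$C_i\ne0\ \text{ for all } i,\qquad \Lambda_1\triangleq\frac NK\sum_{i=1}^KC_i\succ0.\tag{I.3}$$

This holds in [2]. In general it is arranged by deleting zero criteria and appending $\mathbf E\|X-Y\|^2\le1+\mathbf E\|X\|^2$, which raises $K$ by at most one. The value $R(\Delta)$ is unchanged, because replacing $Y_t$ by $\mathbf E\{X_t|Y^t\}$ preserves feasibility, does not increase information, and meets the new criterion.

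The main results are as follows.

(R1) Gaussian test channels can be mixed so that informations average arithmetically while all distortions average *geometrically* (Theorem 1).

(R2) An explicit recursion gives, after $k$ steps, a feasible realization within $N(2+\log(K^3k))/(2k)$ of $R(\Delta)$ (Theorem 2).

(R3) For Markov tuples with $\operatorname{cov}(X_t)\succ0$, a recursion on $p\times p$ matrices attains $N(4+\log(n^2K^3k))/(2k)$. The dynamics may be unstable and time-varying, and the driving noise may be singular (Theorem 3).

(R4) For stationary, purely nondeterministic tuples of full rank with time-invariant criteria, (R2) extends to the per unit time limit (Theorem 4).

These bounds involve neither the source covariance nor $\Delta$. We know of no earlier bound of this kind for the NRDF, even for $K=1$. Interior-point methods applied to [3] depend only logarithmically on the accuracy, and remain preferable when very high accuracy is needed. They solve Newton systems in order $np^2$ unknowns, whereas for the criteria of [2] a step of (R3) has the cost of a Kalman smoother.

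## II. Joint NRDF of Gaussian Processes with Individual Fidelity Criteria

### A. Notation

Logarithms are natural. We write $|\cdot|$ for the determinant, $\|\cdot\|$ for the Euclidean or Frobenius norm, and $\|x\|_G^2=x^TGx$. The symbols $\zeta,\zeta_t$ denote standard Gaussian vectors independent of everything introduced before them. For positive definite $N\times N$ matrices,

$$D(\Gamma\|\Gamma')\triangleq\operatorname{tr}(\Gamma'^{-1}\Gamma)-\log|\Gamma'^{-1}\Gamma|-N\ge0$$

is twice the divergence between the corresponding zero mean Gaussian laws.

Let $\xi_t$ be the normalized innovation of $X_t$, of dimension $\operatorname{rank}\operatorname{cov}(X_t|X^{t-1})$. Then $\xi=\xi^n$ is standard Gaussian, $\xi^t$ and $X^t$ are linear functions of each other, and $X=F\xi$ with $F$ block lower triangular. The operation $[\cdot]_+$ sets the blocks above the diagonal to zero.

### B. Equivalent Gaussian Formula of Joint NRDF

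**Definition 1.** A *regular channel* $(M,\Xi)$ is $Y=M\xi+\Xi^{1/2}\zeta$, with $M$ block lower triangular and $\Xi\succ0$.

A regular channel satisfies (I.2). Its output covariance, error covariance and information are

$$\Gamma=MM^T+\Xi,\qquad\Sigma=(F-M)(F-M)^T+\Xi,\qquad r=\tfrac12\log\frac{|\Gamma|}{|\Xi|}.\tag{II.1}$$

For two regular channels, data processing applied to $(\xi,Y)\mapsto Y$ gives

$$D(\tilde\Gamma\|\Gamma)\le\|\Xi^{-1/2}(\tilde M-M)\|^2+D(\tilde\Xi\|\Xi).\tag{II.2}$$

The first lemma is a quantitative form of the usual reduction to Gaussian test channels.

**Lemma 1.** For every feasible test channel and every $\theta\in(0,1]$, there is a feasible regular channel with

$$\Xi\succeq\frac\theta K\Lambda_1^{-1},\qquad r\le I(X;Y)+\frac N2\log(1+K\theta).$$

For $\theta=1$ it can be taken to be $(F,(K\Lambda_1)^{-1})$. Moreover, $R(\Delta)$ is the infimum of $r$ over feasible regular channels.

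*Proof.* Let $Y'=Y+\theta(X-Y)+(\theta/K)^{1/2}\Lambda_1^{-1/2}\zeta$. Since $C_i\preceq(K/N)\Lambda_1$, we have $\operatorname{tr}(C_i\Lambda_1^{-1})\le K$. The error matrix $\Sigma'$ of $Y'$ therefore satisfies $\operatorname{tr}(C_i\Sigma')\le(1-\theta)^2+\theta\le1$.

Feasibility of $Y$ gives $\operatorname{tr}(\Lambda_1\Sigma)\le N$. The Gaussian bound on the entropy of $Y'-Y$ then yields

$$I(X;Y')-I(X;Y)\le I(X;Y'|Y)\le\tfrac12\log|I+K\theta\Lambda_1\Sigma|\le\tfrac N2\log(1+K\theta).$$

By (I.2), $M=\mathbf E\{Y'\xi^T\}$ is block lower triangular. The second moment matrix $\Xi$ of $Y'-M\xi$ dominates $(\theta/K)\Lambda_1^{-1}$. The regular channel $(M,\Xi)$ reproduces the second moments of $(\xi,Y')$, so it is feasible, and

$$r=-\tfrac12\log|I-M^T\Gamma^{-1}M|\le h(\xi)-h(\xi-M^T\Gamma^{-1}Y')\le I(X;Y').$$

For the last statement let $\theta\to0$. ∎

The next lemma solves one Blahut–Arimoto step under causality.

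**Lemma 2.** Given $\Gamma_0,\Lambda\succ0$, write $\Gamma_0^{-1}+\Lambda=L^TL$, with $L$ lower triangular with positive diagonal, and put

$$B=[L^{-T}\Lambda F]_+,\qquad M=L^{-1}B,\qquad\Xi=(L^TL)^{-1}.\tag{II.3}$$

Then $(M,\Xi)$ is the unique minimizer over regular channels of

$$\mathcal J(\tilde M,\tilde\Xi)=\operatorname{tr}(\Gamma_0^{-1}\tilde\Gamma)+\operatorname{tr}(\Lambda\tilde\Sigma)-\log|\tilde\Xi|.$$

Its information is $r=\frac12\log|I+BB^T|$. For every regular channel $(\tilde M,\tilde\Xi)$,

$$2r+\operatorname{tr}(\Lambda\Sigma)\le2\tilde r+\operatorname{tr}(\Lambda\tilde\Sigma)+D(\tilde\Gamma\|\Gamma_0)-D(\tilde\Gamma\|\Gamma).\tag{II.4}$$

*Proof.* As $L\tilde M$ is block lower triangular, $\operatorname{tr}(\tilde M^T\Lambda F)=\operatorname{tr}((L\tilde M)^TB)$. Completing the square gives

$$\mathcal J(\tilde M,\tilde\Xi)-\mathcal J(M,\Xi)=\|L(\tilde M-M)\|^2+D(\tilde\Xi\|\Xi).$$

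This proves the first claim, and by (II.2) the difference is at least $D(\tilde\Gamma\|\Gamma)$. Also,

$$\mathcal J(\tilde M,\tilde\Xi)=2\tilde r+\operatorname{tr}(\Lambda\tilde\Sigma)+D(\tilde\Gamma\|\Gamma_0)+N-\log|\Gamma_0|.$$

Apply this identity to both channels and use $D(\Gamma\|\Gamma_0)\ge0$ to get (II.4). The formula for $r$ follows from (II.1). ∎

### C. Structural Properties of Gaussian Test Channels

A *state representation* of $X$ is

$$X_t=F_tZ_t,\qquad Z_t=A_tZ_{t-1}+W_t,\qquad A_1=0.$$

Here $Z_t$ is a linear function of $X^t$ with $\operatorname{cov}(Z_t)\succ0$, and $W_t$ is independent of $X^{t-1}$, with covariance $Q_t$ of rank at most $p$. The choice $Z_t=\xi^t$ is always available.

For a regular channel, put $S_t=\operatorname{cov}(Z_t|Y^{t-1})$ and $P_t=\operatorname{cov}(Z_t|Y^t)$. Since $\operatorname{cov}(\xi|Y)\succ0$ and $W_t$ is independent of $(Z_{t-1},Y^{t-1})$,

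$$0\prec P_t\preceq S_t,\qquad S_t\succeq A_tP_{t-1}A_t^T+Q_t,\tag{II.5}$$

with equality in the last relation. The chain rule and the optimality of conditional means give

$$\rho(S,P)\triangleq\frac12\sum_t\log\frac{|S_t|}{|P_t|}=\sum_tI(Z_t;Y_t|Y^{t-1})\le r,\tag{II.6}$$

$$d_i(P)\triangleq\frac1{n\Delta_i}\sum_t\operatorname{tr}(C_{i,t}F_tP_tF_t^T)\le\operatorname{tr}(C_i\Sigma).\tag{II.7}$$

We use the geometric mean $P\#_\theta P'=P^{1/2}(P^{-1/2}P'P^{-1/2})^\theta P^{1/2}$, $0\le\theta\le1$, extended to semidefinite matrices by continuity from above. By [19], it is monotone in each argument, superadditive in the pair $(P,P')$, and satisfies $G(P\#_\theta P')G^T\preceq(GPG^T)\#_\theta(GP'G^T)$ for every matrix $G$. Its determinant is $|P|^{1-\theta}|P'|^\theta$.

**Theorem 1 (Geometric mixing).**

(a) Consider $k$ regular channels, with informations $r_j$ and covariances $(S^{(j)},P^{(j)})$. Suppose $c\ge1$ and $\prod_jd_i(P^{(j)})\le c^k$ for all $i$. Start from $(\bar S,\bar P)=(S^{(1)},P^{(1)})$, and for $j=2,\dots,k$ replace $(\bar S_t,\bar P_t)$ by $(\bar S_t\#_{1/j}S_t^{(j)},\ \bar P_t\#_{1/j}P_t^{(j)})$. Define

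$$J_t=c\bar P_t^{-1}-c\big(\bar S_t+(c-1)Q_t\big)^{-1},\quad O_t=J_t^{1/2}Z_t+\zeta_t,\quad Y_t=\mathbf E\{X_t|O^t\}.\tag{II.8}$$

Then $Y$ is feasible, $Y_t=\mathbf E\{X_t|Y^t\}$, and

$$I(X;Y)\le I(X;O^n)\le\frac1k\sum_{j=1}^kr_j+\frac N2\log c.$$

(b) $R(\Delta)$ is a convex function of $(\log\Delta_1,\dots,\log\Delta_K)$.

*Proof.* (a) Let $(S,P)$ and $(S',P')$ satisfy (II.5), and write $\#$ for $\#_\theta$. Monotonicity gives $P_t\#P_t'\preceq S_t\#S_t'$. The three properties together give

$$S_t\#S_t'\succeq(A_tP_{t-1}A_t^T)\#(A_tP_{t-1}'A_t^T)+Q_t\succeq A_t(P_{t-1}\#P_{t-1}')A_t^T+Q_t.$$

Thus the mean satisfies (II.5), and by the determinant formula $\rho$ is averaged with weights $1-\theta,\theta$. Since $d_i(P)$ is a sum of terms $g^TP_tg$, the congruence inequality and Hölder's inequality give $d_i(P\#P')\le d_i(P)^{1-\theta}d_i(P')^\theta$. By induction, $(\bar S,\bar P)$ satisfies (II.5), $\rho(\bar S,\bar P)\le k^{-1}\sum_jr_j$, and $d_i(\bar P)\le c$.

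Put $\hat P_t=\bar P_t/c$ and $\hat S_t=(\bar S_t+(c-1)Q_t)/c$. This pair satisfies (II.5), $d_i(\hat P)\le1$, and $J_t=\hat P_t^{-1}-\hat S_t^{-1}\succeq0$. As $Q_t\preceq\bar S_t$ has rank at most $p$, we have $|\bar S_t+(c-1)Q_t|\le c^p|\bar S_t|$. Hence $\rho(\hat S,\hat P)\le\rho(\bar S,\bar P)+\frac N2\log c$.

The Kalman filter for (II.8) has covariances $S_t=A_tP_{t-1}A_t^T+Q_t$ and $P_t=(S_t^{-1}+J_t)^{-1}$. By induction on $t$, $S_t\preceq\hat S_t$ and $P_t\preceq\hat P_t$. So $Y$, which is causal by construction, is feasible, and

$$I(X;O^n)=\frac12\sum_t\log|I+J_t^{1/2}S_tJ_t^{1/2}|\le\rho(\hat S,\hat P).$$

Finally, $Y^t$ is a function of $O^t$, which gives $I(X;Y)\le I(X;O^n)$ and $Y_t=\mathbf E\{X_t|Y^t\}$.

(b) By Lemma 1, choose nearly optimal feasible regular channels at levels $\Delta$ and $\Delta'$. Apply the same argument with one mean $\#_\theta$ and $c=1$, at the levels $\Delta_i^{1-\theta}(\Delta_i')^\theta$. ∎

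### D. Recursive Characterization of Joint NRDF

Start from $\lambda_{i,1}=N/K$ and $\Gamma_1=FF^T+\Lambda_1^{-1}$. At step $j$, let $(M_j,\Xi_j)$ be the channel (II.3) for $\Gamma_0=\Gamma_j$ and $\Lambda=\Lambda_j\triangleq\sum_i\lambda_{i,j}C_i$. Denote its information by $r_j$ and its error covariance by $\Sigma_j$, and update

$$\Gamma_{j+1}=M_jM_j^T+\Xi_j,\qquad\lambda_{i,j+1}=\lambda_{i,j}\operatorname{tr}(C_i\Sigma_j).\tag{II.9}$$

Thus each multiplier is multiplied by the ratio of the attained distortion to the prescribed one. Define

$$c_k=\max\Big\{1,\ \max_i\Big(\frac{\lambda_{i,k+1}}{\lambda_{i,1}}\Big)^{1/k}\Big\},\qquad R_k=\frac1k\sum_{j=1}^kr_j+\frac N2\log c_k.\tag{II.10}$$

**Theorem 2.** Let $X$ be any zero mean Gaussian tuple, and let the criteria satisfy (I.3). For every $k\ge1$, the realization $Y^{[k]}$ obtained from (II.8), with the first $k$ channels and $c=c_k$, is feasible, and

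$$R(\Delta)\le I(X;Y^{[k]})\le R_k\le R(\Delta)+N\,\frac{2+\log(K^3k)}{2k}.\tag{II.11}$$

Moreover, $R(\Delta)=\lim_{k\to\infty}k^{-1}\sum_{j\le k}r_j$.

*Proof.* (i) *Telescoping.* Let $(\tilde M,\tilde\Xi)$ be a feasible regular channel. Then

$$\operatorname{tr}(\Lambda_j\tilde\Sigma)\le\sum_i\lambda_{i,j},\qquad\operatorname{tr}(\Lambda_j\Sigma_j)=\sum_i\lambda_{i,j+1}.$$

So when (II.4) is summed over $j$, the multipliers telescope along with the divergences. With $s=N^{-1}\sum_i\lambda_{i,k+1}$ we get

$$2\sum_{j=1}^kr_j+N(s-1)\le2k\tilde r+D(\tilde\Gamma\|\Gamma_1).\tag{II.12}$$

(ii) *The comparison channel.* Take any feasible $Y$, and let $(\tilde M,\tilde\Xi)$ be given by Lemma 1 with $\theta=1/(Kk)$. Then $2k\tilde r\le2kI(X;Y)+N$. Since $\Gamma_1$ is the output covariance of $(F,\Lambda_1^{-1})$, (II.2) gives

$$D(\tilde\Gamma\|\Gamma_1)\le\operatorname{tr}(\Lambda_1\tilde\Sigma)-N-\log|\Lambda_1\tilde\Xi|\le N\log(K^2k).$$

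Taking the infimum over $Y$, and writing $\beta=1+\log(K^2k)$,

$$2\sum_{j=1}^kr_j+N(s-1)\le2kR(\Delta)+N\beta.\tag{II.13}$$

(iii) *Feasibility and the bound.* By (II.7) and (II.9), $\prod_jd_i(P^{(j)})\le\lambda_{i,k+1}/\lambda_{i,1}\le c_k^k$. Theorem 1 gives feasibility and the first two inequalities in (II.11). Further, $k\log c_k\le\log\max\{1,Ks\}\le\log K+s/2$. With (II.13) this yields

$$0\le2k\big(R_k-R(\Delta)\big)\le N\big(\beta+1+\log K-s/2\big),\tag{II.14}$$

which proves (II.11). It also shows that $s=O(\log k)$. Hence $c_k\to1$, and the limit formula follows. ∎

**Example 1.** The order in $k$ of (II.11) is exact for this recursion. Take $n=K=1$, $C_1=I$, $N\ge2$ and $X=(\sigma\xi,0,\dots,0)^T$ with $\sigma>1$, so that $R(\Delta)=\log\sigma$. All $\Gamma_j$ are diagonal. For fixed $j$, let $\sigma\to\infty$. By induction, the first entry of $\Gamma_j$ is asymptotic to $\sigma^2$, the multiplier tends to a limit $\lambda_j$, and $r_j-R(\Delta)\to\frac12\log\lambda_j$, where

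$$\lambda_1=N,\qquad\lambda_{j+1}=1+\frac{(N-1)\lambda_j}{N+\lambda_1+\dots+\lambda_j}.$$

Since $1\le\lambda_j\le N$, we get $\lambda_j\to1$, and then $j(\lambda_j-1)\to N-1$. So $\lim_{\sigma\to\infty}(R_k-R(\Delta))$ is asymptotic to $(N-1)(\log k)/(2k)$.

## III. Joint NRDF of Multivariate Gaussian Markov Processes

Recursion (II.9) uses $N\times N$ matrices, and its reproductions need not be Markov even when the source is. We show that each output law can be replaced by a Markov law without losing (II.12).

**Definition 2.** In this section $X_t=A_tX_{t-1}+W_t$, where $A_1=0$, the $W_t$ are independent zero mean Gaussian with covariances $Q_t\succeq0$, and $\operatorname{cov}(X_t)\succ0$ for all $t$. The state is $Z_t=X_t$.

Write $S_t(P)=A_tP_{t-1}A_t^T+Q_t$, which is positive definite when the $P_t$ are. Put $\rho(P)=\rho(S(P),P)$ and

$$\mathcal M=\{P:\ 0\prec P_t\preceq S_t(P)\ \text{for all }t,\ \ d_i(P)\le1\ \text{for all }i\}.$$

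We use realizations of the form

$$Y_t=H_tX_t+(I-H_t)A_tY_{t-1}+\Psi_t^{1/2}\zeta_t.\tag{III.1}$$

The next lemma is essentially [2, Theorem 4] and [3]. We prove it to cover the present criteria and singular $Q_t$.

**Lemma 3.** The function $\rho$ is convex on $\mathcal M$, strictly so if all $Q_t\succ0$, and has compact sublevel sets. Also $R(\Delta)=\min_{\mathcal M}\rho$. For $P\in\mathcal M$ and $S=S(P)$, the realization (III.1) with

$$H_t=I-P_tS_t^{-1},\qquad\Psi_t=P_t-P_tS_t^{-1}P_t\tag{III.2}$$

is feasible and has information at most $\rho(P)$. Its increments $Y_t-A_tY_{t-1}$ are independent, with covariances $S_t-P_t$.

*Proof.* The realization is the Kalman filter for the observations $(P_t^{-1}-S_t^{-1})^{1/2}X_t+\zeta_t$, which gives the last two statements. With Lemma 1 and (II.5)–(II.7), it follows that $R(\Delta)=\inf_{\mathcal M}\rho$. If $\rho(P)\le\rho_0$, then $e^{-2\rho_0}S_t\preceq P_t\preceq S_t$. By induction $e^{-2\rho_0t}\operatorname{cov}(X_t)\preceq P_t\preceq\operatorname{cov}(X_t)$, which gives compactness.

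The matrix $S_{t+1}^{-1/2}A_{t+1}P_t^{1/2}$ is a contraction, so

$$G_t\triangleq A_{t+1}^TS_{t+1}^{-1}A_{t+1}\preceq P_t^{-1},\tag{III.3}$$

strictly if $Q_{t+1}\succ0$. With $G_n=0$, the second derivative of $2\rho$ in a symmetric direction $(E_t)$ is $\sum_t\operatorname{tr}\big((P_t^{-1}-G_t)E_t(P_t^{-1}+G_t)E_t\big)$. This gives both convexity claims. ∎

Let $\Lambda_{j,t}$ be the $t$th block of $\Lambda_j=\sum_i\lambda_{i,j}C_i$. Define a reference filter by $S_t^\circ=S_t(P^\circ)$ and $P_t^\circ=((S_t^\circ)^{-1}+K\Lambda_{1,t})^{-1}$. Start from $\lambda_{i,1}=N/K$ and $U_t=2nKS_t^\circ$. Step $j$ has three parts.

*Backward pass:*

$$\begin{aligned}&\Omega_n=\Lambda_{j,n},\qquad\Omega_{t-1}=\Lambda_{j,t-1}+A_t^T(U_t+\Omega_t^{-1})^{-1}A_t,\\&\Psi_t=(U_t^{-1}+\Omega_t)^{-1},\qquad H_t=\Psi_t\Omega_t.\end{aligned}\tag{III.4}$$

*Forward pass:*

$$S_t=A_tP_{t-1}A_t^T+Q_t,\qquad P_t=(S_t^{-1}+H_t^T\Psi_t^{-1}H_t)^{-1},\qquad r_j=\rho(S,P).\tag{III.5}$$

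*Update:* replace $U_t$ by $U_t^+$, where

$$U_t^+=H_tS_tH_t^T+\Psi_t,\qquad\lambda_{i,j+1}=\lambda_{i,j}\,d_i(P).\tag{III.6}$$

The channel of step $j$ is (III.1) with the matrices (III.4). It is regular, and (III.5) gives its filtering covariances and its information.

**Theorem 3.** Let $X$ satisfy Definition 2, and let the criteria satisfy (I.3). Form $c_k$, $R_k$ and $Y^{[k]}$ from (III.4)–(III.6) by (II.10) and (II.8).

(a) For every $k\ge1$, $Y^{[k]}$ is feasible and

$$R(\Delta)\le I(X;Y^{[k]})\le R_k\le R(\Delta)+N\,\frac{4+\log(n^2K^3k)}{2k}.\tag{III.7}$$

Moreover, $k^{-1}\sum_{j\le k}r_j\to R(\Delta)$.

(b) $Y^{[k]}$ has the form (III.1), (III.2) for some $P^{[k]}\in\mathcal M$, and every limit point of $(P^{[k]})$ minimizes $\rho$. If all $Q_t\succ0$, then $P^{[k]}$ and its matrices (III.2) converge to the unique minimizer and its realization.

*Proof.* Let $(\mathcal Ay)_t=y_t-A_ty_{t-1}$, so that $|\mathcal A|=1$. For a block diagonal $U\succ0$, put $\Gamma(U)=\mathcal A^{-1}U\mathcal A^{-T}$.

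(i) *The backward pass gives the channel of Lemma 2 for $\Gamma_0=\Gamma(U)$ and $\Lambda=\Lambda_j$.* For any regular channel, put $v=\mathcal AY$, $e_t=X_t-Y_t$ and $z_t=v_t+e_t=A_te_{t-1}+W_t$. Completing the square,

$$\|v_t\|^2_{U_t^{-1}}+\|e_t\|^2_{\Omega_t}=\|v_t-H_tz_t\|^2_{\Psi_t^{-1}}+\|z_t\|^2_{(U_t+\Omega_t^{-1})^{-1}}.$$

Take expectations and sum over $t$. Since $W_t$ is independent of $e_{t-1}$, (III.4) gives

$$\mathcal J=\sum_t\mathbf E\|\nu_t\|^2_{\Psi_t^{-1}}-\log|\Xi|+\text{const},\qquad\nu_t=Y_t-(I-H_t)A_tY_{t-1}-H_tX_t.$$

Here $\nu=\mathcal TY-\operatorname{diag}(H_t)X$ with $|\mathcal T|=1$, so $\operatorname{cov}(\nu)\succeq\mathcal T\Xi\mathcal T^T$. With $\Psi=\operatorname{diag}(\Psi_t)$, it follows that

$$\mathcal J-\text{const}\ge D(\mathcal T\Xi\mathcal T^T\|\Psi)+N-\log|\Psi|\ge N-\log|\Psi|.$$

The channel (III.1) attains this bound, so it is the unique minimizer in Lemma 2.

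(ii) *Replacing the output law.* Let $\Gamma$ be the output covariance of this channel. We claim that for every block diagonal $\tilde U\succ0$,

$$D(\Gamma(\tilde U)\|\Gamma)\ge D(\Gamma(\tilde U)\|\Gamma(U^+)).\tag{III.8}$$

Let $\Phi=\mathcal A\Gamma\mathcal A^T=\operatorname{cov}(v)$. We have $U_t^+=\operatorname{cov}(Y_t|Y^{t-1})=\operatorname{cov}(v_t|v^{t-1})$, so $|\Phi|=|U^+|$. The $t$th diagonal block of $\Phi^{-1}$ is

$$\operatorname{cov}(v_t\,|\,v_s,\ s\ne t)^{-1}\succeq(U_t^+)^{-1}.$$

Hence $D(\tilde U\|\Phi)\ge D(\tilde U\|U^+)$, which is (III.8).

Combine (II.4) with (III.8), and note that $\operatorname{tr}(\Lambda_j\Sigma_j)\ge\sum_i\lambda_{i,j+1}$ by (II.7). Summing as in (II.12), every feasible regular channel with output covariance $\Gamma(\tilde U)$ satisfies

$$2\sum_{j=1}^kr_j+N(s-1)\le2k\tilde r+D(\tilde U\|2nKS^\circ),\tag{III.9}$$

where $S^\circ=\operatorname{diag}(S_t^\circ)$ and $s=N^{-1}\sum_i\lambda_{i,k+1}$.

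(iii) *The comparison channel.* The optimal increments may be singular, so we perturb the optimum. By Lemma 1 with $\theta=1$, $P^\circ\in\mathcal M$ and $\rho(P^\circ)\le R(\Delta)+\frac N2\log(1+K)$. Put $\gamma_t=1-t/(2n)$ and $P_t'=\gamma_tP_t^\circ$. Then $\gamma_{t-1}S_t^\circ\preceq S_t(P')\preceq S_t^\circ$ and $\gamma_t\ge\frac12$. Therefore

$$S_t(P')-P_t'\succeq\frac{S_t^\circ}{2n},\qquad P'\in\mathcal M,\qquad\rho(P')\le R(\Delta)+\frac N2\log(4K).$$

Let $P^*$ minimize $\rho$. Set $\tilde P=(1-1/k)P^*+P'/k$ and $\tilde U_t=S_t(\tilde P)-\tilde P_t$. Then $\tilde U_t\succeq S_t^\circ/(2nk)$. The channel (III.2) of $\tilde P$ is thus regular and feasible, with output covariance $\Gamma(\tilde U)$. By convexity,

$$2k\tilde r\le2kR(\Delta)+N\log(4K).$$

To bound the divergence, let $a_t=\operatorname{tr}((S_t^\circ)^{-1}S_t(\tilde P))$. Then $a_1=p$. Using $Q_t\preceq S_t^\circ$ and (III.3) for $P^\circ$,

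$$a_t\le p+\operatorname{tr}\big((P_{t-1}^\circ)^{-1}\tilde P_{t-1}\big)\le p+a_{t-1}+K\operatorname{tr}(\Lambda_{1,t-1}\tilde P_{t-1}).$$

Since $\sum_t\operatorname{tr}(\Lambda_{1,t}\tilde P_t)\le N$, we get $a_t\le N+KN\le2KN$. So $\operatorname{tr}((2nKS^\circ)^{-1}\tilde U)\le N$, and

$$D(\tilde U\|2nKS^\circ)\le N\log(4n^2Kk).$$

Thus (III.9) gives (II.13) with $\beta=\log(16n^2K^2k)$. Part (iii) of the proof of Theorem 2 now applies, and (a) follows because $1+\log16<4$.

For (b), let $P^{[k]}$ be the filtering covariances of (II.8). Then $P^{[k]}\in\mathcal M$ and $\rho(P^{[k]})=I(X;O^n)\le R_k$, which tends to $\min_{\mathcal M}\rho$. The claims follow from Lemma 3. ∎

**Remark 1.** A step costs $O(np^3+nKp^2)$ arithmetic operations, and the mixing uses two $p\times p$ geometric means per time instant and step. Accuracy $\varepsilon\le\frac12$ nats per scalar sample takes $O(\varepsilon^{-1}\log(nK/\varepsilon))$ steps. The active criteria and the ranks of $S_t-P_t$ at the optimum need not be known. In particular, the case of singular $S_t-P_t$, left unresolved in [2], is covered.

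## IV. Per Unit Time Limit for Stationary Gaussian Processes

Let $(X_t)$ be stationary, zero mean Gaussian and purely nondeterministic, with nonsingular innovation covariance. Its Wold representation is $X_t=\sum_{h\ge0}f_h\xi_{t-h}^\infty$, with $\xi^\infty$ standard white noise and $f_0\succ0$. Let $C_{i,t}=\bar C_i\ne0$ for all $t$, with $\sum_i\bar C_i\succ0$.

A *symbol* is a square-integrable function $a(\omega)=\sum_ha_he^{\mathrm ih\omega}$ with real $p\times p$ coefficients. The operation $[a]_+$ keeps the terms with $h\ge0$, and $\int$ denotes the average over $[-\pi,\pi]$. By the spectral factorization theorem [20], a bounded, uniformly positive definite symbol equals $\ell^*\ell$ for a unique $\ell$ such that $\ell^{\pm1}$ are bounded with no negative Fourier coefficients, and $\ell_0$ is lower triangular with positive diagonal.

Let $f$ be the symbol with coefficients $f_h$, and put $\bar\Lambda_j=\sum_i\mu_{i,j}\bar C_i/\Delta_i$. Start from $\mu_{i,1}=p/K$ and $g_1=(ff^*+\bar\Lambda_1^{-1})^{-1}$. At step $j$, factor $g_j+\bar\Lambda_j=\ell^*\ell$ and set

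$$\begin{aligned}&b=[(\ell^*)^{-1}\bar\Lambda_jf]_+,\qquad g_{j+1}=\ell^*(I+bb^*)^{-1}\ell,\qquad\bar r_j=\tfrac12\int\log|I+bb^*|,\\&\mu_{i,j+1}=\frac{\mu_{i,j}}{\Delta_i}\int\operatorname{tr}\Big(\bar C_i\big[(f-\ell^{-1}b)(f-\ell^{-1}b)^*+(\ell^*\ell)^{-1}\big]\Big).\end{aligned}\tag{IV.1}$$

Define $\bar R_k$ by (II.10), with $(\bar r_j,\mu,p)$ in place of $(r_j,\lambda,N)$.

**Theorem 4.** Under the assumptions of this section, $\bar R(\Delta)=\lim_{n\to\infty}n^{-1}R(\Delta)$ exists, and for every $k\ge1$,

$$0\le\bar R_k-\bar R(\Delta)\le p\,\frac{2+\log(K^3k)}{2k}.$$

*Proof.* It suffices to show that, for fixed $k$, the quantity $R_k$ of Theorem 2 satisfies $R_k/n\to\bar R_k$. Indeed, (II.11) then places the upper and lower limits of $R(\Delta)/n$ in an interval of the stated length with right endpoint $\bar R_k$, and this length tends to zero with $k$.

Let $T_n(a)=(a_{t-s})_{t,s\le n}$, and write $G_n\approx a$ if $\|G_n-T_n(a)\|=o(\sqrt n)$. Call the relation *bounded* if $a$ and the operator norms of the $G_n$ are bounded. The relation respects sums, transposes and $[\cdot]_+$. It implies $n^{-1}\operatorname{tr}G_n\to\int\operatorname{tr}a$ and $n^{-1}\|G_n\|^2\to\int\|a\|^2$. We need four further facts.

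(i) *Products and inverses.* If $G_n\approx a$ is bounded and $G_n'\approx a'$, then $G_nG_n'\approx aa'$. The difference is

$$G_n(G_n'-T_n(a'))+(G_n-T_n(a))T_n(a')+\big(T_n(a)T_n(a')-T_n(aa')\big).$$

The first term is $o(\sqrt n)$. If $a'$ is a trigonometric polynomial, so is the second, and the third has bounded rank and norm. General $a'$ follows by approximation, since $\|T_n(a')\|^2\le n\int\|a'\|^2$. If $G_n^{-1}$ and $a^{-1}$ are also bounded, then $G_n^{-1}\approx a^{-1}$, because $G_n^{-1}-T_n(a^{-1})=G_n^{-1}(I-G_nT_n(a^{-1}))$.

(ii) *Factorization.* On $\{\alpha I\preceq G\preceq\alpha'I\}$, with $\alpha>0$, the map $G=L^TL\mapsto L$ is Lipschitz in $\|\cdot\|$, uniformly in the dimension. Indeed, $E=(dL)L^{-1}$ is lower triangular, so $\|E\|\le\|E+E^T\|=\|L^{-T}(dG)L^{-1}\|$. Now $T_n(\ell)$ is lower triangular with positive diagonal, its inverse is $T_n(\ell^{-1})$, and $T_n(\ell)^TT_n(\ell)\approx\ell^*\ell$. So if $L_n^TL_n\approx\ell^*\ell$ with uniform upper and lower bounds, then $L_n\approx\ell$.

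(iii) *Functions of $B$.* If $B_n\approx b$, then

$$(I+B_nB_n^T)^{-1}\approx(I+bb^*)^{-1},\qquad n^{-1}\log|I+B_nB_n^T|\to\int\log|I+bb^*|.$$

The matrix $(I+BB^T)^{-1}B$ has operator norm at most $\frac12$. By differentiation, $(I+BB^T)^{-1}$ and $\log|I+BB^T|$ are therefore Lipschitz in $B$, with constants $1$ and $\sqrt N$. So we may assume that $B_n=T_n(b)$ with $b$ a trigonometric polynomial. Both claims then follow from (i), using polynomial approximation of the logarithm.

(iv) *$F\approx f$.* Normalize each innovation by the inverse symmetric square root of its covariance. By martingale convergence and the rank assumption, $\mathbf E\|\xi_s-\xi_s^\infty\|^2\to0$. Hence, for each $h$, the block $F_{s+h,s}=\mathbf E\{X_{s+h}\xi_s^T\}$ tends to $f_h$ as $s\to\infty$. Since $n^{-1}\|F\|^2=\sum_h\|f_h\|^2$, the contribution to $n^{-1}\|F\|^2$ of lags above $h_0$ tends to $\sum_{h>h_0}\|f_h\|^2$. Letting $h_0\to\infty$ proves the claim.

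We now show by induction that $\lambda_{i,j}/n\to\mu_{i,j}>0$ and that $\Gamma_j^{-1}\approx g_j$ is bounded. For $j=1$, apply (iii) to $\Lambda_1^{1/2}F$ and use (i). Assume the claim for $j$. Then $\Gamma_j^{-1}+\Lambda_j$ has uniform upper and lower bounds, so $L\approx\ell$ by (ii). By (i) and (iv), $L^{-1}\approx\ell^{-1}$, $B\approx b$ and $M_j\approx\ell^{-1}b$. As

$$\operatorname{tr}(C_i\Sigma_j)=\|C_i^{1/2}(F-M_j)\|^2+\|C_i^{1/2}L^{-1}\|^2,$$

we obtain $\lambda_{i,j+1}/n\to\mu_{i,j+1}>0$. By (iii) and (i), $r_j/n\to\bar r_j$, and $\Gamma_{j+1}^{-1}=L^T(I+BB^T)^{-1}L\approx g_{j+1}$ is bounded. This completes the induction and gives $R_k/n\to\bar R_k$. ∎

## V. Conclusions and Open Problems

For Gaussian tuples with finitely many single-letter quadratic criteria and positive distortion levels, the joint NRDF is the limit of an explicit recursion. Every stage supplies a feasible realization and an error bound independent of the source covariance. The characterization is recursive rather than in closed form. Two questions remain: whether $\log n$ can be removed from (III.7), and whether another recursion with equally cheap steps has a uniform error of smaller order than $(\log k)/k$.
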